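# ON LAGRANGE MULTIPLIERS IN LINEAR CLASSES OF NONCONVEX PROGRAMS: A CONVERSE OF THE S-LEMMA

Claude

*Autonomous unpublished manuscript*

Let $\mathcal F$ be a linear space of smooth functions on a connected $n$-manifold. Assume that it contains the constants and, for each point, local coordinates and a function with a nondegenerate well-posed minimum there. Suppose that global Lagrange multipliers exist for every program from $\mathcal F$ with $m\geqslant1$ constraints, a Slater point and a compact feasible set, as they do under near subconvexlikeness. It is proved that if $\dim\mathcal F\geqslant n(n+1)/2+3$, then after a change of variables $\mathcal F$ consists of quotients of quadratic forms with a common denominator. This threshold is sharp for every $n\geqslant2$. In general $\dim\mathcal F\leqslant(n+m)(n+2)/(2m)$. For $n>m$, equality holds only for such quotients of real, complex or quaternionic Hermitian forms ($m=1,2,4$), or of octonionic ones ($m=8$, $n=16$). The same conclusions follow from the multiplier rules for super efficient solutions of Pareto problems with $m+1$ objectives and constraints in all.

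## 1. Introduction

Much work in vector optimisation asks how little convexity is needed to replace a constrained problem by the minimisation of a Lagrangian. Yang, Li and Wang [1] introduced near subconvexlikeness for this purpose. Xu and Zhu [2] proved that it gives Kuhn-Tucker and Lagrange conditions for super efficiency, the solution concept of Borwein and Zhuang [3]. Their hypothesis concerns the image of the problem as seen from an optimal value, which is not known in advance. One would therefore like to know in which spaces of functions the hypothesis, or at least the multiplier rule, holds automatically.

The standard nonconvex examples are quadratic. The S-lemma allows one constraint (see [4]), and its complex version allows two (see [5]). Faybusovich [6] treated quaternionic and octonionic forms. Beck [7] and Wang and Kılınç-Karzan [8] showed that multiple eigenvalues allow more constraints. For general functions, Chandrasekaran, Duff, Rodriguez and Shu [9] gave a topological sufficient condition. These results deduce multiplier rules from the structure of the data.

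We go in the opposite direction, for the regular classes of smooth functions defined in Section 2. In Section 3 the multiplier rules of [2] are translated into a condition on critical points. In Section 4 we prove the main result: a regular class of dimension at least $n(n+1)/2+3$ which admits one constraint is quadratic, and the threshold is sharp. If the Hessians at each point are in general position, dimension $2n+2$ already suffices. Section 5 bounds the dimension of a class admitting $m$ constraints. In Section 6 the classes attaining the bound with $n>m$ are determined.

The closest earlier results are geometric. For tight immersions of compact manifolds, Kuiper proved the bound corresponding to $m=1$, and Little and Pohl [10] showed that equality forces the Veronese embedding. See [11] for this theory, including work on the projective planes, which correspond to $n=2m$. For regular classes, Section 4 extends this rigidity from the largest dimension to the $n-1$ largest, without compactness. The same numbers occur for smooth complex projective varieties with degenerate secant varieties, in the work of Zak [12] and Han [13]. There algebraicity is assumed, whereas here it is a conclusion.

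Our methods borrow the use of the cubic form from Griffiths and Harris [14] and tangential projections from [12]. The differential equation found in Section 4 is an affine version of one studied by Tanno [15].

## 2. Basic concepts and related results

Let $X$ be a connected smooth manifold without boundary, of dimension $n\geqslant1$. Let $\mathcal F$ be a linear space of $C^\infty$ real functions on $X$, not assumed finite-dimensional. The Hessian of $f$ at a critical point is written $H_f$. Its *index* is the number of negative eigenvalues. We use *semidefinite* and *definite* to mean positive semidefinite and positive definite. Put

$$\mathcal F_a=\{f\in\mathcal F: f(a)=0,\ df(a)=0\},\qquad \mathcal Q_a=\{H_f: f\in\mathcal F_a\}.$$

**Definition 2.1:** $\mathcal F$ is a *regular class* if $1\in\mathcal F$ and, for every $a\in X$:

(i) the differentials $df(a)$, $f\in\mathcal F$, span $T_a^*X$;

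(ii) some $h_a\in\mathcal F_a$ has a definite Hessian and satisfies $\inf_{X\setminus U}h_a>0$ for every neighbourhood $U$ of $a$.

**Remark 2.1.** If $X$ is an embedded submanifold of a Euclidean space and $\mathcal F$ contains all the functions $|x-c|^2$, then $\mathcal F$ is regular. A regular class separates points and contains coordinates centred at any point. For small $\varepsilon>0$, the sets $\{h_a\leqslant\varepsilon\}$ form a base of compact neighbourhoods of $a$.

For $F=(f_i)\in\mathcal F^p$ and $G=(g_j)\in\mathcal F^q$, with $p,q\geqslant1$, consider the following problem in the componentwise order:

$$\min F(x)\quad\text{such that}\quad G(x)\leqslant0,\ x\in X.$$

We call it *admissible* if its feasible set is compact and all the $g_j$ are negative at some common point.

**Definition 2.2:** (See [3].) A feasible $x_0$ is *super efficient* if there is $M$ such that $\|y\|\leqslant M\|y^+\|$ whenever $y=F(x)-F(x_0)$ with $x$ feasible.

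**Remark 2.2.** Equivalently, there is $\rho>0$ such that all these $y$ satisfy

$$\max_i y_i+\rho\sum_j y_j\geqslant0. \tag{1}$$

Indeed, (1) gives $\rho\|y^-\|_1\leqslant(1+\rho)\|y^+\|_1$, and $\|y\|_1\leqslant M\|y^+\|_\infty$ gives (1) with $\rho=1/M$. For $p=1$, super efficiency is global minimality.

**Definition 2.3:** (See [1].) A map $\Phi:X\to\mathbb R^r$ is *nearly subconvexlike* if $\operatorname{cl}\operatorname{cone}(\Phi(X)+\mathbb R^r_+)$ is convex.

Let $\mathbb K$ be $\mathbb R$, $\mathbb C$, $\mathbb H$ or $\mathbb O$, with real dimension $\dim\mathbb K$. Let $k\geqslant1$, with $k=2$ if $\mathbb K=\mathbb O$. We regard $\mathbb KP^k$ as the set of Hermitian matrices $(z_i\overline z_j)_{0\leqslant i,j\leqslant k}$ with $\sum|z_i|^2=1$ and some $z_i$ real and positive. It is a compact connected real analytic manifold, covered by $k+1$ dense affine charts $\mathbb K^k$ (see [16]).

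**Definition 2.4:** $\mathcal F$ is *$\mathbb K$-quadratic* if there are a diffeomorphism $\varphi$ of $X$ onto an open subset of $\mathbb KP^k$ and a linear functional $\omega_1$ on the Hermitian matrices, positive on $\varphi(X)$, such that every $f\in\mathcal F$ equals $(\omega/\omega_1)\circ\varphi$ for some linear functional $\omega$. It is *full* if all $\omega$ occur.

For $\mathbb K=\mathbb R$, these are quotients of quadratic forms in $n+1$ variables. In an affine chart, numerator and denominator become sums of a real affine function and a *Hermitian form*

$$\sum_i\alpha_i|z_i|^2+\sum_{i<j}\langle z_i,a_{ij}z_j\rangle,\qquad \alpha_i\in\mathbb R,\ a_{ij}\in\mathbb K, \tag{2}$$

because $\langle z_i,az_j\rangle=\langle z_i\overline z_j,a\rangle$.

When a space of symmetric forms has a definite member, we may take that member as the inner product and regard the forms as operators. The next lemma is elementary eigenvalue perturbation theory.

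**Lemma 2.1.** *Let $\mathcal Q\ni I$ be a linear space of symmetric operators on a nonzero Euclidean space. Among its singular semidefinite members, let $A$ have a kernel $V$ of least dimension. Put $W=V^\perp$, and denote the blocks of $B\in\mathcal Q$ by $B_V$, $B_W$ and $\beta_B:V\to W$.*

(a) *Let $\theta(B)$ be the least eigenvalue of $A+B$. For small $B\in\mathcal Q$, the operator $A(B)=A+B-\theta(B)I$ depends smoothly on $B$, and its kernel consists of the vectors*
$$v(B)=v-\bigl(A_W+B_W-\theta(B)I\bigr)^{-1}\beta_Bv,\qquad v\in V.$$

(b) *$B_V$ and $\beta_B^TA_W^{-1}\beta_B$ are scalar operators for every $B\in\mathcal Q$.*

(c) *Let $0\neq v\in V$. Then $\mathcal Qv\subset\mathbb Rv\oplus W$, and $Bv=0$ implies $BV=0$ for $B\in\mathcal Q$. The map $B\mapsto v(B)\in v+W$ has rank $\dim\mathcal Qv-1$ at $0$.*

**Proof:** Exactly $\dim V$ eigenvalues of $A+B$ lie near $0$. By minimality they all equal $\theta(B)$, which is therefore smooth. Block elimination gives (a), and shows that the Schur complement

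$$tB_V-\theta(tB)I-t^2\beta_B^T\bigl(A_W+tB_W-\theta(tB)I\bigr)^{-1}\beta_B$$

vanishes for small $t$. Expanding its trace-free part to second order gives (b), and (b) gives the first two assertions of (c). The last holds because the derivative is $B\mapsto-A_W^{-1}\beta_Bv$ and $v\in\mathcal Qv$. ∎

## 3. Kuhn-Tucker and Lagrange optimality conditions

For $m\geqslant1$, consider the following condition.

$(I_m)$ *Every critical point of index less than $m$ of a function in $\mathcal F$ is a global minimiser of that function.*

Degenerate critical points are included.

**Lemma 3.1.** *Let $\mathcal F$ be regular and satisfy $(I_m)$, and let $p+q\leqslant m+1$. Suppose $\Omega=\{x:g_j(x)<0\text{ for all }j\}$ is nonempty and relatively compact, and $\max_if_i\geqslant0$ on $\Omega$. Then $\alpha\cdot F+\lambda\cdot G\geqslant0$ on $X$ for some $\alpha,\lambda\geqslant0$ with $\sum\alpha_i=1$.*

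**Proof:** Put $N(y)=\bigl(\sum(y_i^+)^3\bigr)^{1/3}$ and $\gamma(z)=(z_1\cdots z_q)^{1/q}$. For $\varepsilon>0$, the quotient $N(F+\varepsilon\mathbf 1)/\gamma(-G)$ tends to infinity at the boundary of $\Omega$. So it has a minimum $\tau>0$ at some $x\in\Omega$.

Let $\Phi=(F+\varepsilon\mathbf 1,G)$ and $\Theta(y,z)=N(y)-\tau\gamma(-z)$. Then $\Theta\circ\Phi$ has the local minimum $0$ at $x$. Put $(\alpha,\lambda)=\nabla\Theta(\Phi(x))$ and $L=(\alpha,\lambda)\cdot\Phi\in\mathcal F$. We have $\alpha,\lambda\geqslant0$ and $\alpha\neq0$. By Euler's identity and the chain rule, $L(x)=0$, $dL(x)=0$, and $H_L+d\Phi^TD^2\Theta\,d\Phi$ is semidefinite.

Both $N$ and $\gamma$ are homogeneous of degree one, so $D^2\Theta$ has rank at most $p+q-2<m$. Hence $H_L$ has index less than $m$, and $L\geqslant0$ on $X$. Normalise so that $\sum\alpha_i=1$. Evaluation at a fixed point of $\Omega$ bounds $\lambda$, and we let $\varepsilon\to0$ along a subsequence. ∎

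**Theorem 3.1.** *Let $\mathcal F$ be regular, fix $p,q\geqslant1$, and put $m=p+q-1$. The following are equivalent.*

(i) *For every super efficient solution $x_0$ of an admissible problem, there are $s\in\operatorname{int}\mathbb R^p_+$ and $\lambda\in\mathbb R^q_+$ with $\inf_X(s\cdot F+\lambda\cdot G)=s\cdot F(x_0)$.*

(ii) *For every such $x_0$, there is a nonnegative matrix $T$ such that $TG(x_0)=0$ and $x_0$ is super efficient for $F+TG$ on $X$.*

(iii) *$(I_m)$ holds.*

**Proof:** Assume (iii). Apply Lemma 3.1 to the functions $y_i+\rho\sum_jy_j$ of (1). This gives (i) with $s=\alpha+\rho\mathbf 1$.

Assume (i). Then $\lambda\cdot G(x_0)=0$. As in [2], take $T=c\lambda^T$ with $c\geqslant0$ and $s\cdot c=1$. The point $x_0$ minimises $s\cdot(F+TG)$, and (ii) follows.

Assume (ii). Suppose that $f\in\mathcal F_a$ has index $d<m$ and that $f(x_1)<0$. After adding a small positive multiple of $h_a$, we may assume $H_f$ is nondegenerate. Choose coordinates $(v,w)\in\mathbb R^d\times\mathbb R^{n-d}$ from $\mathcal F$, centred at $a$, in which the quadratic part of $f$ is $|w|^2-|v|^2$. Put

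$$\phi_0=f-\kappa\sum_iv_i,\qquad \phi_i=f+\kappa v_i\quad(1\leqslant i\leqslant d),$$

where $\kappa>0$ is so small that all $\phi_i(x_1)<0$.

Take $f_1=\phi_0$ and $g_q=h_a-\varepsilon$. Put $\phi_1,\dots,\phi_d$ in $d$ of the other $m-1$ places. Fill the remaining objective places with $f_1$ and the remaining constraint places with $g_q$. For small $\varepsilon$ this problem is admissible, since a short step from $a$ in the direction $v=-\mathbf 1$, $w=0$ gives a Slater point.

Add $\rho\sum_jf_j$ to those $\phi_i$ which are objectives. For small $\rho>0$, the resulting $d+1$ functions have the form $c_if+l_i(v)$, with $c_i\geqslant1$, $l_i$ linear and $\max_il_i(v)\geqslant c|v|$ for some $c>0$. Their maximum is therefore positive in a punctured neighbourhood of $a$. At a feasible point, a positive one must be an objective. By (1), $a$ is super efficient for small $\varepsilon$.

Let $T$ be given by (ii). Its columns corresponding to $h_a-\varepsilon$ vanish. So all components of $F+TG$ are negative at $x_1$ and zero at $a$, a contradiction. ∎

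**Definition 3.1:** A regular class *admits $m$ constraints* if these equivalent conditions hold.

**Corollary 3.1.** *Let $\mathcal F$ be regular. If every $\Phi\in\mathcal F^{m+1}$ is nearly subconvexlike, then $\mathcal F$ admits $m$ constraints. The converse holds when $X$ is compact.*

**Proof:** Take $p=1$ and $\Phi=(f_1-f_1(x_0),G)$. Separate the convex cone of Definition 2.3 from the open negative orthant. The Slater point makes the first multiplier positive, which gives (i).

Conversely, let $X$ be compact and $y\notin\Phi(X)+\operatorname{int}\mathbb R_+^{m+1}$. Then $\lambda\cdot(\Phi-y)\geqslant0$ on $X$ for some nonzero $\lambda\geqslant0$. This is trivial if the last component of $\Phi-y$ is nonnegative, and otherwise follows from Lemma 3.1 with $q=1$. Hence $\Phi(X)+\operatorname{int}\mathbb R_+^{m+1}$ is an intersection of open half-spaces, and the closed cone it generates is convex. ∎

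**Lemma 3.2.** *Let $\mathcal F$ admit one constraint. Then $f\mapsto H_f$ is an isomorphism of $\mathcal F_a$ onto $\mathcal Q_a$, so that*

$$\dim\mathcal F=1+n+\dim\mathcal Q_a. \tag{3}$$

*A function $f\in\mathcal F_a$ is nonnegative if and only if $H_f$ is semidefinite. In that case $D^3f(a)(v,v,v)=0$ for $v\in\ker H_f$, in any chart. If $H_f$ is definite, then $f>0$ away from $a$.*

**Proof:** The criterion for nonnegativity is $(I_1)$. Applied to $\pm f$ it gives injectivity, and applied to $f-\varepsilon h_a$ it gives the last assertion. For $v\in\ker H_f$, the nonnegative function $f(a+tv)$ is $O(t^3)$, so its cubic term vanishes. ∎

In particular, the spaces $\mathcal F_a\cong\mathcal Q_a$ form a smooth vector bundle over $X$.

**Lemma 3.3.** *Let $m=\dim\mathbb K$. A regular $\mathbb K$-quadratic class admits $m$ constraints. A full $\mathbb K$-quadratic class is regular and has dimension $(n+m)(n+2)/(2m)$.*

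**Proof:** All eigenvalue multiplicities of (2) are divisible by $m$. For associative $\mathbb K$, this holds because the eigenspaces are right $\mathbb K$-subspaces. For $k=2$, it holds because the trace-free part has scalar square.

Let $f\in\mathcal F_a$ have index less than $m$. In an affine chart containing $a$, its numerator is then a semidefinite form in $z-a$. The chart is dense, so $f\geqslant0$.

In a full class, the numerators $z-a$ and $|z-a|^2$ give regularity. The dimension is $k+1+mk(k+1)/2$, where $n=km$. ∎

## 4. Classes admitting one constraint

Let $n\geqslant2$, and let $\mathbb P$ be the projective space of $T_aX\otimes\mathbb C$. Define the complex algebraic set

$$\Delta_a=\bigl\{([v],[w])\in\mathbb P\times\mathbb P: B(v,w)=0\text{ for all }B\in\mathcal Q_a\bigr\},$$

with the convention $\dim\emptyset=-1$.

**Theorem 4.1.** *Suppose a regular class $\mathcal F$ admits one constraint and $\dim\Delta_a\leqslant n-3$ for every $a\in X$. Then $\mathcal F$ is $\mathbb R$-quadratic.*

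**Proof:** Firstly, we show that for each $a$ there is a nonempty open set $O\subset T_aX$ such that every $v\in O$ spans the kernel of a semidefinite $A_v\in\mathcal Q_a$.

Choose $A$ and $v$ as in Lemma 2.1 so that $\dim\mathcal Q_av=n-j$ is as large as possible. By part (c), the points $[v(B)]$ contain a real submanifold of dimension $n-j-1$ through $[v]$. Near $[v]$ we have $\dim\mathcal Q_av(B)=n-j$, by semicontinuity and maximality. If $j\geqslant1$, the pairs $([v(B)],[w])$ with $w\perp\mathcal Q_av(B)$ contain a manifold of real points of $\Delta_a$ of dimension $(n-j-1)+(j-1)=n-2$. This contradicts the hypothesis. So $j=0$. Part (c) now shows that $\dim V=1$ and that the multiples of the $v(B)$ cover an open set.

Secondly, we construct a connection. Work in a chart. Define elements $v\cdot w$ and $C(v)$ of $\mathcal F_a^*$ by

$$(v\cdot w)(f)=H_f(v,w),\qquad C(v)(f)=D^3f(a)(v,v,v).$$

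Let $v\in O$ and $H_fv=0$. For large $t$, both $A_v$ and $H_f+tA_v$ are semidefinite and annihilate $v$. Lemma 3.2 gives $C(v)(f)=0$. Hence $C(v)\in v\cdot T_aX$ for $v\in O$. For a basis $(e_i)$, the vectors $C(v),v\cdot e_1,\dots,v\cdot e_n$ are therefore dependent for $v\in O$, and so for all complex $v$.

By hypothesis, $w\mapsto v\cdot w$ is injective for $v$ outside an algebraic cone $\Sigma\subset\mathbb C^n$ of codimension at least two. Outside $\Sigma$, the equation

$$C(v)=3\,v\cdot\Gamma(v) \tag{4}$$

defines a unique $\Gamma(v)$, holomorphic and homogeneous of degree two. Holomorphic functions extend across analytic sets of codimension two, so $\Gamma$ is a quadratic polynomial map. It is real by uniqueness. Its coefficients solve an injective linear system depending smoothly on $a$, so they are smooth in $a$.

Let $\nabla$ be the torsion-free connection whose geodesics satisfy $\gamma''=-\Gamma(\gamma')$. Equation (4) says exactly that $(f\circ\gamma)'''(0)=0$ for every geodesic $\gamma$ and every $f\in\mathcal F_{\gamma(0)}$. By uniqueness, $\nabla$ is independent of the chart.

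Thirdly, we determine its curvature $R$. Write $\nabla^3f(u;v,w)=(\nabla_u\nabla^2f)(v,w)$. The Ricci identity is

$$\nabla^3f(u;v,w)-\nabla^3f(v;u,w)=-df\bigl(R(u,v)w\bigr).$$

So for $f\in\mathcal F_a$ the tensor $\nabla^3f(a)$ is symmetric, and it vanishes by (4). Consequently there is a smooth tensor $S$, symmetric in its last two arguments, such that for all $f\in\mathcal F$

$$\nabla^3f(u;v,w)=df\bigl(S(u;v,w)\bigr). \tag{5}$$

It satisfies $R(u,v)w=S(v;u,w)-S(u;v,w)$. Differentiate (5) and apply the Ricci identity to $H=\nabla^2f$. This gives

$$\begin{aligned}&H\bigl(z,S(u;v,v)\bigr)-H\bigl(u,S(z;v,v)\bigr)+2H\bigl(R(z,u)v,v\bigr)\\&\qquad=df\bigl((\nabla_uS)(z;v,v)-(\nabla_zS)(u;v,v)\bigr).\end{aligned} \tag{6}$$

For $f\in\mathcal F_a$ and $z=v$, we obtain

$$v\cdot\bigl(3S(u;v,v)-2S(v;u,v)\bigr)=u\cdot S(v;v,v). \tag{7}$$

Evaluating (7) on $A_v$ shows that $S(v;v,v)\in\mathbb Rv$ for $v\in O$. Thus $S(v;v,v)\wedge v=0$ identically. Polynomial division gives a symmetric bilinear form $P$ with

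$$S(v;v,v)=-4P(v,v)v. \tag{8}$$

Substitute (8) into (7), cancel $v$ outside $\Sigma$, and extend by continuity. Also polarise (8). The results are

$$\begin{aligned}3S(u;v,v)-2S(v;u,v)&=-4P(v,v)u,\\ S(u;v,v)+2S(v;u,v)&=-4P(v,v)u-8P(u,v)v.\end{aligned}$$

Adding and polarising, we find

$$\begin{aligned}S(u;v,w)&=-2P(v,w)u-P(u,v)w-P(u,w)v,\\ R(u,v)w&=P(v,w)u-P(u,w)v.\end{aligned} \tag{9}$$

By (9), the left side of (6) vanishes for every symmetric $H$. The differentials $df$ span the cotangent space, so with $P_u=\nabla_uP$ we get

$$P_u(v,v)z+P_u(z,v)v=P_z(v,v)u+P_z(u,v)v.$$

Take $z=v$ and $u$ independent of $v$. Then $P_v(v,v)=0$ and $P_v(u,v)=2P_u(v,v)$. Polarising the first equation gives $P_u(v,v)+2P_v(u,v)=0$. Hence $\nabla P=0$.

Finally, we solve (5). Consider the connection

$$D_u(l,\mu)=\bigl(dl(u)-\mu(u),\ \nabla_u\mu+lP(u,\cdot)\bigr)$$

on $\mathbb R\oplus T^*X$. Since $P$ is symmetric and parallel, the curvature of $D$ sends $(l,\mu)$ to

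$$\bigl(0,\ -\mu\circ R(u,v)+\mu(u)P(v,\cdot)-\mu(v)P(u,\cdot)\bigr),$$

which is zero by (9). So on the universal cover $\widetilde X$, the equation $\nabla^2l=-lP$ has a unique solution with any prescribed value and differential at a point. Let $\xi=(l_0,\dots,l_n)$ be a basis of solutions. Then $[\xi]:\widetilde X\to\mathbb RP^n$ is a local diffeomorphism.

For a solution $l$ we have $\nabla^2(l^2)=2\,dl\otimes dl-2l^2P$. One more differentiation shows that $l^2$ satisfies (5). Hence so does every quadratic form in $\xi$. These forms realise all 2-jets at a point, because where $l_0\neq0$ they are $l_0^2$ times the quadratic polynomials in the coordinates $l_i/l_0$. A solution of (5) is determined by one 2-jet, as (5) is a linear ordinary differential system for the 2-jet along any curve. Thus every $f\in\mathcal F$ lifts to $\omega_f(\xi)$ for a unique quadratic form $\omega_f$. In particular, $\omega_1(\xi)=1$.

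If $\widetilde a$ lies over $a$, then $\omega_{h_a}$ is semidefinite with kernel $\mathbb R\xi(\widetilde a)$. So $[\xi(\widetilde a)]$ depends only on $a$, and $[\xi]$ descends to a local diffeomorphism $\varphi:X\to\mathbb RP^n$. We have $f=(\omega_f/\omega_1)\circ\varphi$, and $\varphi$ is injective because $\mathcal F$ separates points. ∎

**Corollary 4.1.** *Let $\mathcal F$ be a regular class with $\dim\mathcal F\geqslant n(n+1)/2+3$. Then $\mathcal F$ admits one constraint if and only if it is $\mathbb R$-quadratic. In particular, it is $\mathbb R$-quadratic if all pairs of its members are nearly subconvexlike.*

**Proof:** Suppose $\mathcal F$ admits one constraint. By (3), the annihilator of $\mathcal Q_a$ among the symmetric tensors has dimension at most $n-2$. The map $([v],[w])\mapsto[v\otimes w+w\otimes v]$ is at most two-to-one and sends $\Delta_a$ into the complex projective space of this annihilator. So $\dim\Delta_a\leqslant n-3$, and Theorem 4.1 applies. The other assertions follow from Lemma 3.3 and Corollary 3.1. ∎

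**Remark 4.1.** The threshold is sharp for every $n\geqslant2$. Let $\mathcal C\subset\mathbb R^2$ be a smooth closed convex curve of positive curvature lying on no algebraic curve. On $X=\mathbb RP^{n-1}\times\mathcal C$, take the functions

$$([\xi],y)\mapsto\omega(\xi)/|\xi|^2+c_1y_1+c_2y_2,$$

where $\omega$ is a quadratic form. They form a regular class of dimension $n(n+1)/2+2$. Condition $(I_1)$ holds on each factor, hence on $X$. By Corollary 3.1, all pairs are nearly subconvexlike.

If this class were $\mathbb R$-quadratic, then $y_1,y_2$ would be rational functions with $dy_1\wedge dy_2=0$. They would be algebraically dependent, contrary to the choice of $\mathcal C$.

**Remark 4.2.** The symmetric bilinear forms have no common zero on $\mathbb P\times\mathbb P$, which has dimension $2n-2$. So $n+1$ generic forms cut out a set of dimension at most $n-3$. By (3), the hypothesis on $\Delta_a$ is thus a general position condition on $\mathcal Q_a$ as soon as $\dim\mathcal F\geqslant2n+2$.

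## 5. Classes admitting several constraints

Call a linear space of symmetric forms an *$m$-space* if it has a definite member and each member has index $0$ or at least $m$. Its singular semidefinite members $A$ have kernels of dimension at least $m$, as one sees from $A-\varepsilon I$. If $\mathcal F$ admits $m$ constraints, each $\mathcal Q_a$ is an $m$-space.

Put $\psi(r)=r(r-m+2)/(2m)$. This function is strictly increasing for $r\geqslant m$, and

$$\psi(0)=0,\qquad\psi(r+m)=1+r+\psi(r). \tag{10}$$

**Lemma 5.1.** *Let $\mathcal Q$ be an $m$-space on an $n$-dimensional space $E$, and let $K$ be the kernel of a semidefinite $A\in\mathcal Q$. Then the restrictions $\mathcal Q|_K$ form an $m$-space on $K$, and $\mathcal Q_K=\{B\in\mathcal Q:BK=0\}$ is an $m$-space on $E/K$. Moreover, $\dim\mathcal Q\leqslant\psi(n)$.*

**Proof:** For small $\varepsilon>0$ and then large $t$, the form $B+\varepsilon I+tA$ has the same index as $B|_K$. This proves the first assertion. The second holds because $A$ is definite on $E/K$.

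For the bound we use induction, the case $n=0$ being trivial. Take $V$ and $v$ as in Lemma 2.1, and let $d=\dim V\geqslant m$. By part (c) and (10),

$$\dim\mathcal Q=\dim\mathcal Qv+\dim\mathcal Q_V\leqslant1+(n-d)+\psi(n-d)=\psi(n-d+m)\leqslant\psi(n). \tag{11}$$

∎

Suppose now that $\dim\mathcal Q=\psi(n)$ with $n>0$, and call such a space *extremal*. Equality in (11) gives $d=m$. We call the $m$-dimensional kernels of semidefinite members *lines*. For every line $V$ and $0\neq v\in V$, the space $\mathcal Q_V$ has dimension $\psi(n-m)$, and

$$\mathcal Qv=\mathbb Rv\oplus V^\perp. \tag{12}$$

By Lemma 2.1, all members of $\mathcal Q$ are proportional on a line, and distinct lines meet only in $0$.

**Lemma 5.2.** *Let $\mathcal Q$ be extremal and $n>m$. Whichever definite member is taken as the inner product, $\mathcal Q$ contains all polynomials in each of its members. In suitable coordinates, $\mathcal Q$ is the space of forms (2) on $\mathbb K^k$, where $\dim\mathbb K=m$, and $k=2$ if $\mathbb K=\mathbb O$.*

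**Proof:** Passing repeatedly to $\mathcal Q_V$ gives $n=km$ and a semidefinite member of rank $m$. Its largest eigenvalue has multiplicity at least $m$, so it is a multiple of an orthogonal projection $\Pi_1$. The range $V_1=\ker(I-\Pi_1)$ is a line, and $\mathcal Q_{V_1}$ contains the identity of $V_1^\perp$. By induction, $E$ is an orthogonal sum of lines $V_1,\dots,V_k$ whose projections $\Pi_i$ lie in $\mathcal Q$.

Remove the $V_l$ with $l\neq i,j$ one at a time. The members supported on $V_i\oplus V_j$ are seen to form a space of dimension $\psi(2m)=m+2$. Their diagonal blocks are scalar, so their blocks $V_j\to V_i$ form a space $\mathcal B_{ij}$ of dimension $m$. Since $\psi(km)=k+mk(k-1)/2$, the space $\mathcal Q$ consists of all symmetric operators with scalar diagonal blocks and off-diagonal blocks in the $\mathcal B_{ij}$.

By Lemma 2.1(b) with $A=I-\Pi_j$, the operator $\beta^T\beta$ is scalar for $\beta\in\mathcal B_{ij}$. Hence evaluation at a nonzero vector is a bijection $\mathcal B_{ij}\to V_i$.

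Let $i,j,l$ be distinct, $\alpha\in\mathcal B_{ij}$, $\alpha'\in\mathcal B_{jl}$ and $\beta\in\mathcal B_{il}$. Put $\gamma=\alpha\alpha'$. Apply Lemma 2.1(b) with $A=I-\Pi_l+t(\alpha+\alpha^T)$ and $\beta_B=\alpha'+\beta$. The coefficient of $t$ shows that $\beta^T\gamma+\gamma^T\beta$ is scalar. Thus $(\gamma-\beta)^T(\gamma-\beta)$ is scalar. Choosing $\beta$ to agree with $\gamma$ on one nonzero vector gives $\gamma=\beta$. Therefore

$$\mathcal B_{ij}\mathcal B_{jl}\subset\mathcal B_{il}. \tag{13}$$

Block multiplication now shows that $\mathcal Q$ is closed under squares, hence under $AB+BA$, and hence under polynomials.

Hurwitz's theorem (see [16]) says that a bilinear product on $\mathbb R^m$ with $|xy|=|x||y|$ is, up to isometries of the three spaces, that of $\mathbb R$, $\mathbb C$, $\mathbb H$ or $\mathbb O$. If it has a unit, it is isomorphic to one of them. For $k=2$, apply this to $\mathcal B_{12}\times V_2\to V_1$.

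For $k\geqslant3$, identify each $V_j$ with $V_1$ by an isometry in $\mathcal B_{1j}$. By (13), all the $\mathcal B_{ij}$ become one associative normed algebra $\mathbb K$ with unit. Evaluation at a unit vector identifies $V_1$ with $\mathbb K$, acted on by left multiplication. In both cases we obtain (2). ∎

From (3), (10) and Lemma 5.1 we obtain the following bound.

**Theorem 5.1.** *If a regular class $\mathcal F$ admits $m$ constraints, then $m\leqslant n$ and*

$$\dim\mathcal F\leqslant\frac{(n+m)(n+2)}{2m}. \tag{14}$$

## 6. Classes of maximal dimension

In Lemmas 6.1 to 6.3, $\mathcal F$ is a regular class admitting $m<n$ constraints, with equality in (14). Every $\mathcal Q_a$ is then extremal. This describes the functions only to second order at each point, and it remains to determine the functions themselves.

Let $\mathcal F_a^+$ be the set of nonnegative members of $\mathcal F_a$, and let $Z(f)$ be the zero set of $f$. Define $M_a:X\to\mathcal F_a^*$ and $Q_a:T_aX\to\mathcal F_a^*$ by

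$$M_a(x)(f)=f(x),\qquad Q_a(u)(f)=\tfrac12H_f(u,u).$$

Note that $M_a(x)\neq0$ for $x\neq a$. Locally we use a smooth definite section of $x\mapsto\mathcal Q_x$ as the inner product.

Let $f\in\mathcal F_b^+$ have a Hessian of corank $r$, with $0<r<n$. Choose coordinates $(v,w)\in\mathbb R^r\times\mathbb R^{n-r}$ from $\mathcal F$, centred at $b$, with $\ker H_f=\ker dw$. By the implicit function theorem there are arbitrarily small coordinate boxes $U=\{|v|<\varepsilon,\ |w|<\eta\}$ with the following property. For $g\in\mathcal F$ near $f$, the matrix $\partial_w^2g$ is uniformly definite on $U$, and $\partial_wg=0$ defines in $U$ a graph $L(g)$ over $\{|v|<\varepsilon\}$, depending smoothly on $g$.

**Lemma 6.1.** *Let $U$ be small enough and $g$ close enough to $f$. If $g\geqslant0$ has a zero in $U$ at which its Hessian has corank $r$, then $Z(g)\cap U=L(g)$.*

**Proof:** Let $\phi(v)$ be the restriction of $g$ to the graph. Fix $x\in L(g)$ above $v_0$, and put $\sigma=\|D^2\phi(v_0)\|$. The function

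$$g_x=g-\phi(v_0)-D\phi(v_0)(v-v_0)$$

lies in $\mathcal F_x$. Let $B$ be its Hessian and $\xi$ a unit tangent vector to $L(g)$ at $x$. Differentiating $\partial_wg=0$ gives $B(\xi,\partial_w)=0$. Hence, uniformly in $x$,

$$|B\xi|=O(\sigma),\qquad D^3\phi(v_0)\bigl(dv(\xi),dv(\xi),dv(\xi)\bigr)=D^3g_x(x)(\xi,\xi,\xi).$$

Thus $B$ has $r$ eigenvalues of size $O(\sigma)$. The other $n-r$ exceed a fixed positive constant, since $B$ is close to $H_f$.

Replace the $r$ small eigenvalues by zero. By Lemma 5.2, the resulting operator $B'$ lies in $\mathcal Q_x$. It is the Hessian of a member of $\mathcal F_x^+$ within $O(\sigma)$ of $g_x$. Also, $\xi$ is within $O(\sigma)$ of $\ker B'$. Lemma 3.2 now gives $D^3g_x(x)(\xi,\xi,\xi)=O(\sigma)$, that is,

$$\|D^3\phi\|\leqslant\text{const}\cdot\|D^2\phi\|.$$

At the given zero, $\phi$, $D\phi$ and $D^2\phi$ vanish. Gronwall's inequality along segments gives $\phi\equiv0$. Conversely, zeros of $g$ in $U$ are critical points, so they lie on $L(g)$. ∎

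**Lemma 6.2.** *Let $f\in\mathcal F_b^+$ and $K=\ker H_f$. The space $\mathcal I(f)$ of members of $\mathcal F$ vanishing on $Z(f)$ contains every $g\in\mathcal F_b$ with $H_g|_K=0$. Its codimension is at most $\psi(\dim K+m)$.*

**Proof:** Take a smooth curve $b_t$ with $b_0=b$, and a smooth family $S_t\in\mathcal Q_{b_t}$ with $S_0=H_f^{1/2}$. By Lemma 5.2, $S_t^2$ is the Hessian of some $f_t\in\mathcal F_{b_t}^+$. Since $f_t\geqslant0$ for both signs of $t$, its derivative $\dot f$ at $t=0$ lies in $\mathcal I(f)$.

Constant curves $b_t$ give all Hessians $S_0B+BS_0$ with $B\in\mathcal Q_b$. In an eigenbasis of $S_0$, one sees that $B\mapsto S_0B+BS_0$ maps $\{B\in\mathcal Q_b:B|_K=0\}$ injectively into itself, hence onto itself. This proves the first assertion.

For general curves, $d\dot f(b)=-H_f(\dot b,\cdot)$. This supplies $n-\dim K$ further independent members of $\mathcal I(f)$. So the codimension is at most $1+\dim K+\dim\mathcal Q_b|_K$. Now apply Lemma 5.1 and (10). ∎

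**Lemma 6.3.** *Let $f\in\mathcal F_b^+$ have a Hessian of corank $m$, let $U$ be as in Lemma 6.1, and let $a\in L(f)\setminus\{b\}$. There is a smooth family $f_t\in\mathcal F_a^+$, with $t$ near $0$ in $\mathbb R^{n-m}$ and $f_0=f$, whose Hessian kernels are distinct lines $V_t$. For every sufficiently small ball of parameters:*

(a) *$\bigcup_tV_t$ has interior points;*

(b) *the sets $L(f_t)=Z(f_t)\cap U$ cover a neighbourhood of $b$;*

(c) *for $x\in L(f_t)$ and $0\neq u\in V_t$, the vector $M_a(x)$ is a multiple of $Q_a(u)$.*

**Proof:** By Lemma 6.1, $f\in\mathcal F_a^+$, and the kernel of its Hessian $A$ at $a$ is a line. Fix a nonzero vector $u$ in it. By (12) and Lemma 2.1(c), $B\mapsto u(B)$ is a local diffeomorphism from a suitable $(n-m)$-dimensional subspace of $\mathcal Q_a$ into $u+(\ker A)^\perp$. The corresponding operators $A(B)$ give the family, and (a) follows.

Lemma 6.1 gives the equality in (b). For $s\neq t$, the function $f_s+f_t$ has a definite Hessian at $a$, so $L(f_s)\cap L(f_t)=\{a\}$. The continuous map sending $(t,v)$ to the point of $L(f_t)$ above $v$ is therefore injective near $(0,0)$. Invariance of domain proves (b).

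By Lemma 6.2, $M_a(x)$ annihilates $\{g\in\mathcal F_a:H_g|_{V_t}=0\}$, which is the kernel of $Q_a(u)$. This is (c). ∎

**Theorem 6.1.** *Suppose a regular class $\mathcal F$ admits $m$ constraints, $n>m$, and equality holds in (14). Then $\mathcal F$ is a full $\mathbb K$-quadratic class with $\dim\mathbb K=m$. In particular, either $m\in\{1,2,4\}$ and $m$ divides $n$, or $(m,n)=(8,16)$.*

**Proof:** Let $\delta:X\to\mathcal F^*$ be evaluation, and fix $b\in X$. With the projections from the proof of Lemma 5.2, let $e,f,\widehat f\in\mathcal F_b^+$ have Hessians $\Pi_1$, $I-\Pi_1$ and $I-\Pi_2$. Then $f+\widehat f>0$ away from $b$.

Firstly, we find a quadratic equation near $b$. Choose $c\in L(\widehat f)\setminus\{b\}$, and identify $\mathcal F_c^*$ with $\mathcal Q_c$ by the trace inner product. If $u$ lies in a line, then $Q_c(u)$ is a multiple of the projection onto that line. It is therefore a zero of

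$$\Psi(Y)=m\operatorname{tr}Y^2-(\operatorname{tr}Y)^2.$$

By Lemma 6.3, $\Psi(M_c(x))=0$ on a neighbourhood $U_0$ of $b$. The form $\Psi$ is definite on the trace-free hyperplane, so it does not vanish identically on any two-dimensional subspace.

Secondly, we choose a basis of $\mathcal F$. Take a box $U\subset U_0$ for $f$. By Lemma 6.1, $Z(e)$ and $L(f)$ are, near $b$, transverse submanifolds of complementary dimensions. Choose $a\in L(f)$ with $e(a)>0$, and scale $e$ so that $e(a)=1$. Let $f_t,V_t$ be given by Lemma 6.3, and put $L_t=L(f_t)$. By transversality, $L_t$ meets $Z(e)$ at a point $z_t$, with $z_t\to b$ as $t\to0$.

If $g\in\mathcal I(e)\cap\mathcal F_a$, then $g(z_t)=0$ while $M_a(z_t)\neq0$. By Lemma 6.3(c), $H_g$ vanishes on each $V_t$, and by part (a), $g=0$. Lemma 6.2 gives $\operatorname{codim}\mathcal I(e)\leqslant\psi(n)=\dim\mathcal F_a$. Hence

$$\mathcal F=\mathcal I(e)\oplus\mathcal F_a.$$

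So $\mathcal I(e)$ has a basis consisting of $e$ and the components of a map $g:X\to T_aX$ with $g(a)=0$ and $dg(a)=\mathrm{id}$. In the resulting coordinates on $\mathcal F^*$, we have $\delta=(e,g,M_a)$.

Thirdly, we prove that near $b$

$$eM_a=Q_a(g). \tag{15}$$

Fix a small $t$, and write $Q_a(u)=|u|^2\zeta$ for $u\in V_t$. By Lemma 6.2, the span $E_t$ of $\delta(L_t)$ has dimension at most $m+2$. It contains $\delta(a)=(1,0,0)$, the tangent vectors $(de(u),u,0)$ for $u\in V_t$, and $\delta(z_t)$, which is a nonzero multiple of $(0,0,\zeta)$. Thus $E_t=\mathbb R\oplus V_t\oplus\mathbb R\zeta$. On $L_t$ we therefore have $g\in V_t$ and $M_a=\mu\zeta$ for a scalar function $\mu$. Near $a$, the map $y=g/e$ gives coordinates on $L_t$, and Taylor's formula gives

$$\mu/e=|y|^2+o(|y|^2). \tag{16}$$

The vectors $M_c(a)$ and $M_c(b)$ are independent, because $M_c(b)\neq0$, $\widehat f\in\mathcal F_c$ and $\widehat f(b)=0<\widehat f(a)$. So are $M_c(a)$ and $M_c(z_t)$ for small $t$. Composing $\Psi$ with the restriction map $\mathcal F^*\to\mathcal F_c^*$ therefore gives a *nonzero* quadratic form on $E_t$ which vanishes on $\delta(L_t)$.

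By (16), this form must be

$$\sigma\bigl(e\mu-|g|^2\bigr)+\mu\,l(g)+\tau\mu^2,$$

with constants $\sigma,\tau$ and a linear form $l$ on $V_t$. Evaluation at $z_t$ gives $\tau=0$. Since $e\geqslant0$, we have $de(z_t)=0$. Differentiation along $L_t$ at $z_t$ then gives $l\circ dg=0$.

By regularity, $\delta(z_t)$ and $d\delta(T_{z_t}L_t)$ span a space of dimension $m+1$. This space must be $V_t\oplus\mathbb R\zeta$, so $dg$ maps $T_{z_t}L_t$ onto $V_t$. Hence $l=0$, $\sigma\neq0$, and $e\mu=|g|^2$ on $L_t$. Lemma 6.3(b) now gives (15).

Finally, we pass to all of $X$. Near $b$ the set $\{e>0\}$ is dense, and on it (15) reads

$$\delta=e\,\bigl(1,y,Q_a(y)\bigr),\qquad y=g/e.$$

By Lemma 5.2, we may identify $y$ with $(z_1,\dots,z_k)\in\mathbb K^k$ so that a linear isomorphism $\Lambda$ from $\mathcal F^*$ onto the Hermitian matrices takes $(1,y,Q_a(y))$ to $(z_i\overline z_j)_{0\leqslant i,j\leqslant k}$, with $z_0=1$. So $\delta$ maps a neighbourhood of $b$ into

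$$\mathcal V_b=\Lambda^{-1}\bigl(\mathbb R_{>0}\cdot\mathbb KP^k\bigr).$$

This is a closed connected analytic submanifold of $\mathcal F^*\setminus\{0\}$, of dimension $n+1$.

The map $(s,x)\mapsto s\delta(x)$, $s>0$, is an immersion. Hence $\mathcal V_b$ and $\mathcal V_{b'}$ share an open subset when $b'$ is near $b$, and they coincide by the identity theorem. Since $X$ is connected, $\delta(X)\subset\mathcal V_b$.

Put $\varphi=\Lambda\delta/\operatorname{tr}(\Lambda\delta)$. This is an injective local diffeomorphism into $\mathbb KP^k$. For $h\in\mathcal F$, let $\omega_h(Y)=(\Lambda^{-1}Y)(h)$. Then $h=(\omega_h/\omega_1)\circ\varphi$, the denominator is positive, and all linear functionals occur as $\omega_h$. ∎

Theorem 6.1, Lemma 3.3 and Corollary 3.1 together give the following.

**Corollary 6.1.** *Let $n>m$, and let $\mathcal F$ be a regular class of dimension $(n+m)(n+2)/(2m)$. Then $\mathcal F$ admits $m$ constraints if and only if it is a full $\mathbb K$-quadratic class with $\dim\mathbb K=m$. For compact $X$, this is also equivalent to near subconvexlikeness of all $\Phi\in\mathcal F^{m+1}$, and it forces $X\cong\mathbb KP^{n/m}$.*

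**Remark 6.1.** The restriction $n>m$ is necessary. Every regular class of dimension $n+2$ has $\mathcal F_a=\mathbb Rh_a$, and so admits $n$ constraints. The affine functions on any smooth closed convex hypersurface of positive curvature are an example. For the pairs $(m,n)$ at which Theorem 6.1 excludes equality in (14), we have not determined the largest possible dimension.

## References

[1] X.M. Yang, D. Li and S.Y. Wang, 'Near-subconvexlikeness in vector optimization with set-valued functions', *J. Optim. Theory Appl.* **110** (2001), 413–427.

[2] Y. Xu and C. Zhu, 'On super efficiency in set-valued optimisation in locally convex spaces', *Bull. Austral. Math. Soc.* **71** (2005), 183–192.

[3] J.M. Borwein and D. Zhuang, 'Super efficiency in vector optimization', *Trans. Amer. Math. Soc.* **338** (1993), 105–122.

[4] I. Pólik and T. Terlaky, 'A survey of the S-lemma', *SIAM Rev.* **49** (2007), 371–418.

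[5] A. Beck and Y.C. Eldar, 'Strong duality in nonconvex quadratic optimization with two quadratic constraints', *SIAM J. Optim.* **17** (2006), 844–860.

[6] L. Faybusovich, 'Jordan-algebraic approach to convexity theorems for quadratic mappings', *SIAM J. Optim.* **17** (2006), 558–576.

[7] A. Beck, 'Quadratic matrix programming', *SIAM J. Optim.* **17** (2007), 1224–1238.

[8] A.L. Wang and F. Kılınç-Karzan, 'On the tightness of SDP relaxations of QCQPs', *Math. Program.* **193** (2022), 33–73.

[9] V. Chandrasekaran, T. Duff, J.I. Rodriguez and K. Shu, 'Lagrangian dual sections: a topological perspective on hidden convexity', arXiv:2510.06112 (2025).

[10] J.A. Little and W.F. Pohl, 'On tight immersions of maximal codimension', *Invent. Math.* **13** (1971), 179–204.

[11] G. Thorbergsson, 'Smooth tight immersions', *Jahresber. Deutsch. Math.-Verein.* **100** (1998), 23–35.

[12] F.L. Zak, *Tangents and secants of algebraic varieties*, Transl. Math. Monogr. **127** (Amer. Math. Soc., Providence, RI, 1993).

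[13] K. Han, 'Classification of secant defective manifolds near the extremal case', *Proc. Amer. Math. Soc.* **142** (2014), 39–46.

[14] P. Griffiths and J. Harris, 'Algebraic geometry and local differential geometry', *Ann. Sci. École Norm. Sup. (4)* **12** (1979), 355–452.

[15] S. Tanno, 'Some differential equations on Riemannian manifolds', *J. Math. Soc. Japan* **30** (1978), 509–531.

[16] J.C. Baez, 'The octonions', *Bull. Amer. Math. Soc.* **39** (2002), 145–205.
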